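\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\esc}{\operatorname{esc}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}

\title{Lower Bounds for Similarity Search using\\ Ternary Content Addressable Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

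\begin{abstract}
A ternary content addressable memory (TCAM) stores words over $\{0,1,*\}$ and finds, in one step, the first word that matches a key. Shinde, Goel, Gupta and Dutta showed that this device escapes the cell probe lower bounds for $c$-approximate near neighbor search in Euclidean space: $n$ entries of width about $(\log n)^{1+1/(c^2-1)}$ answer a query with one lookup. This leaves open whether a better data structure could do the same at the ordinary word size $O(\log n)$.

We prove that none can. Our lower bound covers every randomized data structure built on a TCAM, including those with data-dependent encodings, entry priorities, adaptive lookups and an auxiliary RAM. With $n\polylog n$ entries and $O(1)$ lookups, the width must be $(\log n)^{1+1/(2c^2-1)-o(1)}$. At width $O(\log n)$, near-linear space forces $\Omega(\log n/\log\log n)$ lookups, which is the cell probe bound again. Together with a simple upper bound, this shows that $n^{1+o(1)}$ entries and $O(1)$ lookups suffice if and only if the width is $\omega(\log n)$. The main tool is a form of Borell's reverse hypercontractive inequality that survives the deletion of all but an exponentially small fraction of the correlated pairs. Its exponent is sharp.
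\end{abstract}

\section{Introduction}

In approximate near neighbor search we preprocess $n$ points of $\R^d$ so that, when a query lies within distance $1$ of one of them, we can quickly report a point within distance $c$. One would like to do this at the cost of a dictionary: near-linear space and a constant number of memory accesses. Locality sensitive hashing \cite{IM98,AI06,AR15} falls short of this by polynomial factors, and with ordinary memory some polynomial loss is unavoidable. Panigrahy, Talwar and Wieder \cite{PTW08,PTW10} showed that $t$ probes require space $n^{1+\Omega(1/(c^2t))}$.

A ternary content addressable memory (TCAM) is a different kind of memory, common in network switches \cite{PS06}. It holds an ordered list of words of a fixed width $w$ over the alphabet $\{0,1,*\}$, in which $*$ is a wildcard. A lookup compares a key with all the words at once and returns the first one that matches. Shinde, Goel, Gupta and Dutta \cite{SGGD10} introduced ternary locality sensitive hashing (TLSH) and used it to solve the near neighbor problem with $n$ entries and a single lookup. The price is paid in width, which is $(\log n)^{1+1/(c^2-1)}$ up to $\log\log n$ factors. At width $O(\log n)$ their approximation factor grows with $n$.

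This raises the question of what removes the curse of dimensionality: the parallel wildcard comparison alone, or the comparison together with long words. A designer has many options that TLSH does not use. The positions of a word may be correlated, data points and queries may be encoded differently, and both encodings may be fitted to the data. A point may own several entries, the order of the entries may carry information, and later keys may depend on earlier answers. To our knowledge, no known lower bound prevented some combination of these from reaching width $O(\log n)$ for every fixed $c$.

In this paper we show that long words are necessary. For every $\kappa>2c^2-1$, any TCAM data structure with $S$ entries, $t$ lookups and $\ell$ bits returned per lookup satisfies
\[
 t\,\log\frac{tS\ell}{n}\;=\;\Omega\!\left(\log n\cdot\Big(\frac{\log n}{w}\Big)^{\kappa}\right).
\]
We also give a one-lookup structure whose size has the same form, with $c^2-1$ in place of $2c^2-1$. Table~\ref{tab} lists the consequences. In particular, for $c\ge\sqrt2$ the optimal width at near-linear size is $(\log n)^{1+\Theta(1/c^2)}$. We do not determine the constant inside the $\Theta$. For $c=2$, for example, the optimal exponent lies between $8/7$ and $4/3$.

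\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & Lower bound & Upper bound\\ \hline
Width, with $n\polylog n$ entries & $(\log n)^{1+1/(2c^2-1)}$ & $(\log n)^{1+1/(c^2-1)}$ \cite{SGGD10}\\
Entries, with width $\lambda\log n$ & $n^{1+\Omega(\lambda^{-(2c^2-1)})}$ & $n^{1+O(\lambda^{-(c^2-1)})}$
\end{tabular}
\caption{Bounds for $O(1)$ lookups, with $c>1$ fixed and $\lambda$ a large constant. Arbitrarily small losses in $2c^2-1$ and $c^2-1$ are omitted.}\label{tab}
\end{table}

To see the difficulty, suppose that points and queries are random Gaussian vectors encoded by fixed maps. Each position of the word defines a set $A$ of points that write $0$ there and a set $B$ of queries that write $1$, and every pair in $A\times B$ is rejected. If both sets have measure $\theta$, Borell's inequality \cite{Bor82} says that a near pair falls in $A\times B$ with probability at least $\theta^{2c^2}$. For independent positions this would give a lower bound at once. In general it only bounds the \emph{expected} number of conflicts of a near pair. All those conflicts might fall on the one percent of near pairs on which the structure is allowed to fail.

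We therefore prove a statement about an \emph{arbitrary} set $G$ of near pairs: it has a large piece on which any two sides of measure $\theta$ are joined by a pair of $G$. If $G$ consists of matching pairs, then on this piece every position of the word is almost useless. It follows that most matches are certified by a short list of sets, and each set on the list determines the answer to the lookup. The cell sampling method of \cite{PTW08,PTW10} then completes the proof.

\subsection{Organization}
Section~\ref{prelim} defines the problem and the model. Section~\ref{da} proves the theorem on sets of correlated pairs. Section~\ref{app} derives the lower bound from it and gives the upper bound. Section~\ref{limits} shows that the analytic exponent is sharp and discusses the remaining gap. Section~\ref{related} covers related work, and Section~\ref{concl} concludes.

\section{Preliminaries}\label{prelim}

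Logarithms are natural, $|\cdot|$ is the Euclidean norm, and all sets and maps are measurable.

\begin{definition}[The $(1,c)$-NN problem]
Preprocess $x_1,\dots,x_n\in\R^d$ so that, for any query $y$ within distance $1$ of some data point, we can report an index $j$ with $|y-x_j|\le c$.
\end{definition}

Nothing is required on other queries. A lower bound for this problem therefore also holds for $c$-approximate nearest neighbor search.

\begin{definition}[Matches and separators]
Words $e,v\in\{0,1,*\}^w$ \emph{conflict} at position $i$ if $\{e_i,v_i\}=\{0,1\}$. They \emph{match} if they conflict nowhere. Equivalently, the sets
\[
a_e=\{(i,e_i):e_i\ne *\},\qquad b_v=\{(i,1-v_i):v_i\neq *\}
\]
are disjoint subsets of a universe of size $m=2w$. A set $U$ \emph{separates} a pair of sets $(a,b)$ if $a\subseteq U$ and $b\cap U=\emptyset$.
\end{definition}

\begin{definition}[TCAM data structure]
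Preprocessing produces an advice string of at most $\sqrt n$ bits and an ordered list of $S$ entries. An entry consists of a word in $\{0,1,*\}^w$ and a payload, and the last word is $*^w$. The \emph{record} of an entry is its address, word and payload, written in $\ell\ge 2w$ bits.

The query algorithm reads the advice for free and makes $t$ lookups. Each lookup presents a key in $\{0,1,*\}^w$ and receives the record of the first entry that matches it. The keys and the output are arbitrary functions of the query, the advice and the records received so far. Both phases share an unlimited random string. The structure has success probability $\delta$ if it is correct with probability at least $\delta$ on each data set and query.
\end{definition}

A RAM cell is an entry whose word is its address, and several memories can be merged by prefixing a bank number to each word. So once $w\ge\log_2S+O(1)$, the model contains the cell probe model and any combination of a TCAM with a RAM. By padding we assume that $S\ge n$ and $w\ge\log n$.

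\begin{definition}[Correlated pairs]
For $0<\rho<1$ and $x\in\R^d$, let $N_x$ be the Gaussian law with mean $\rho x$ and covariance $(1-\rho^2)I$. Let $x$ be a standard Gaussian vector, let $y\sim N_x$, and let $\omega$ be an independent random element of a finite set $\Omega$. We write $\bar x=(\omega,x)$, and $P_\rho$ for the law of $(\bar x,y)$.
\end{definition}

The variable $\omega$ will let the encoding of $x$ be randomized. We write $D(\cdot\|\cdot)$ for relative entropy, $h$ for the binary entropy function, and $\Ent\phi=\E\phi\log\phi-\E\phi\log\E\phi$. We use Gross's logarithmic Sobolev inequality \cite{Gro75} in the following form. If $P$ is a Gaussian law with covariance $\Sigma$, and $Q$ has density proportional to $e^{g}$ with respect to $P$, with $g$ smooth and bounded above, then
\begin{equation}\label{gross}
D(Q\|P)\le\tfrac12\,\E_Q\langle\nabla g,\Sigma\nabla g\rangle .
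\end{equation}

\section{Construction and Analysis of a Disperser}\label{da}

A bipartite graph is a disperser if every two large sets of vertices, one on each side, are joined by an edge. Our main technical result finds a weighted disperser inside any set of correlated pairs.

\begin{theorem}\label{main}
Let $0<\rho<1$ and $\kappa>\frac{1+\rho}{1-\rho}$. There is a constant $C=C(\rho,\kappa)$ such that the following holds for all $d$, $\Omega$, $k\ge1$ and $0<\theta\le\frac12$. If $P_\rho(G)\ge e^{-k}$, then there is a probability measure $Q$ on $G$ such that
\begin{enumerate}
\item $D(Q\|P_\rho)\le Ck\theta^{-\kappa}$, and
\item whenever $Q(\bar x\in A)\ge\theta$ and $Q(y\in B)\ge\theta$, the rectangle $A\times B$ meets $G$.
\end{enumerate}
\end{theorem}

We first compare this with Borell's inequality \cite{Bor82,MORSS06}, which gives $P_\rho(A\times B)\ge(\alpha\beta)^{1/(1-\rho)}$ for sides of measures $\alpha$ and $\beta$. That inequality gives the second property only when $G$ contains almost all pairs. For a general $G$ it is natural to pass to a sub-rectangle on which $G$ is denser. However, the inequality does not survive this step. Conditioned on the first coordinates of $x$ and $y$ both exceeding $\sqrt k$ in absolute value, their signs are unbiased, yet they disagree with probability only $e^{-\Omega(k)}$.

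Our proof repairs this damage. We join $x$ to $y$ by a diffusion and allow the path to be reweighted at intermediate times. We then nearly minimize a potential with two terms: the distance of the path from being Markov, and a deficit in the logarithmic Sobolev inequality. At a near-minimizer, the law at every time satisfies that inequality with almost the Gaussian constant. This restores Borell's inequality for the closest Markov chain. A large rectangle that missed $G$ would then let us lower the potential.

We now set up the notation and prove five lemmas. Section~\ref{app} uses only the statement of the theorem.

\paragraph{The path.}
Let $y$ be a standard Gaussian vector, $W$ an independent Brownian motion in $\R^d$, and $z_s=sy+W_s$. Each coordinate of $z$ has covariance $\Sigma(s,s')=s(1+s')$ for $s\le s'$. Put $s_0=\rho^2/(1-\rho^2)$ and $x=z_{s_0}/\sqrt{s_0(1+s_0)}$. With $\omega$ independent of everything else, $(\bar x,y)$ has law $P_\rho$.

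Given $s_0<s_1<s_2$ and $0<\xi\le\frac12$, define $\gamma$ and $p\in(0,1)$ by
\[
\gamma=\frac{1+\xi}{1-\xi},\qquad (1-p)^{2\gamma}=\frac{s_1(1+s_2)}{(1+s_1)s_2}.
\]
As $s_1\to s_0$, $s_2\to\infty$ and $\xi\to0$, we have $p\to1-\rho$. We fix $s_1,s_2,\xi$, depending only on $\rho$ and $\kappa$, so that
\begin{equation}\label{pchoice}
2/p-1<\kappa .
\end{equation}

Let $z=(z_s)_{s_1\le s\le s_2}$ and let $P$ be the law of $(\bar x,z,y)$. The \emph{grid of level $L$} cuts $[s_1,s_2]$ into $2^L$ equal steps. The \emph{level-$L$ sequence} consists of $\bar x$, then the values of $z$ on this grid in order, then $y$. Under $P$ it is a Markov chain, because $\Sigma$ has product form and $y=\lim z_s/s$. Given $z$, the variables $\omega,x,y$ are independent. Moreover $x$ and $y$ are spherical Gaussians with fixed positive variances, whose means are fixed multiples of $z_{s_1}$ and $z_{s_2}$ respectively.

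For a function $g$ of $z_{v_1},\dots,z_{v_r}$, let $\Gamma(g)=\sum_{i,j}\Sigma(v_i,v_j)\langle\nabla_ig,\nabla_jg\rangle$. This is the quadratic form that appears in \eqref{gross}.

\paragraph{The potential.}
Let $\cC$ be the class of positive $C^2$ functions $\phi$ on $\R^d$ such that $\log\phi$ and its first two derivatives are bounded. A \emph{state} is a pair $(E,F)$. Here $E\subseteq G$ is a bounded set of positive measure, and $F=\prod_i\phi_i(z_{v_i})$ is a finite product in which $\phi_i\in\cC$ and each $v_i$ lies on some grid. The law $Q$ of the state has density proportional to $\one_EF$ with respect to $P$. Writing $q(z)=P(E\mid z)$, and $Q_z,P_z$ for the laws of $z$, put
\[
\cJ=\E_Q\Gamma(\log F),\qquad \cH=\E_Q\log(1/q),\qquad \cD=D(Q_z\|P_z).
\]
The density of $Q_z$ is proportional to $qF$, so $D(Q\|P)=\cD+\cH$. All these quantities are finite. Define
\[
\Phi=\tfrac{1+\xi}{2}\cJ+C_1\cH-\cD ,
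\]
where $C_1\ge1$ is the constant of the next lemma.

\begin{lemma}\label{coercive}
There is $C_1=C_1(\rho,\kappa)\ge1$ such that $\Phi\ge\frac{\xi}{3}D(Q\|P)$ for every state.
\end{lemma}
\begin{proof}
Given $z$, rescale $x$ and $y$ so that together they equal $u+g$. Here $g$ is a standard Gaussian vector in $\R^{2d}$, and $u$ consists of fixed multiples of $z_{s_1}$ and $z_{s_2}$. Then $v:=\nabla_u\log q=\E[g\mid E,z]$. By Jensen's inequality,
\[
|v|^2\le\log\E[e^{\langle v,g\rangle}\mid E,z]\le|v|^2/2+\log(1/q).
\]
Hence $\Gamma(\log q)\le C\log(1/q)$, with $C$ independent of $d$.

Apply \eqref{gross} to $\log F+\log q$, and use $\Gamma(g_1+g_2)\le(1+\frac\xi2)\Gamma(g_1)+(1+\frac2\xi)\Gamma(g_2)$. This gives $\cD\le\frac{1+\xi/2}{2}\cJ+C'\cH$. Multiplying by $\frac{1+\xi}{1+\xi/2}\in[1+\frac\xi3,2]$ gives $(1+\frac\xi3)\cD\le\frac{1+\xi}2\cJ+2C'\cH$. Take $C_1=2C'+1$.
\end{proof}

Let $Q^L$ be the law of the level-$L$ sequence under $Q$. Let $M_L$ be the Markov chain in which every two consecutive terms have the same joint law as under $Q$. Put $\cN_L=D(Q^L\|M_L)$. By the chain rule, $M_L$ minimizes $D(Q^L\|M)$ over all Markov chains $M$. In particular $\cN_L\le D(Q\|P)$. For a weight $\mu\in(0,1]$, the potential of a state is
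\[
\Psi=\liminf_{L\to\infty}\cN_L+\mu\Phi\;\ge\;0 .
\]
For the rest of the section, $(E,F)$ is a state whose potential is within $\epsilon\in(0,1]$ of the infimum, and $Q$ is its law. The numbers $\mu$ and $\epsilon$ will depend only on $\rho,\kappa,\theta$.

We test this state by splitting it in two. Suppose that $\chi_0,\chi_1\ge0$ are bounded, that each is a product of functions of single terms of the level-$L$ sequence, and that $\chi_0+\chi_1=1$ almost surely under $Q$. Let $\pi_i=\E_Q\chi_i>0$ and $Q_i=\chi_iQ/\pi_i$. Reweighting $M_L$ by $\chi_i$ gives another Markov chain. Comparing $Q_i$ with that chain, and then using Jensen's inequality, we get
\begin{equation}\label{split}
\sum_i\pi_i\,\cN_L(Q_i)\le\cN_L+\sum_i\pi_i\log\frac{\E_{M_L}\chi_i}{\pi_i}\le\cN_L+\log\E_{M_L}(\chi_0+\chi_1).
\end{equation}
If $Q_0$ and $Q_1$ are the laws of states, their potentials average to at least $\Psi-\epsilon$. The next two lemmas apply this to two kinds of split. In both, \eqref{split} passes to the limit because a sum of lower limits is at most the lower limit of the sum.

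\begin{lemma}\label{lsi}
For every grid time $s$ and every $\phi\in\cC$, the law of $z_s$ under $Q$ satisfies
\[
\Ent\phi\le\frac\gamma2\,s(1+s)\,\E\frac{|\nabla\phi|^2}{\phi}+\frac{\epsilon}{\mu\xi}\sup\phi .
\]
\end{lemma}
\begin{proof}
By homogeneity assume $\sup\phi=1$. Let $\chi_1=\xi\phi(z_s)$ and $\chi_0=1-\chi_1$, and consider the states $(E,F\chi_i)$. We compute the average change in each term of the potential.

By \eqref{split}, $\cN_L$ does not increase once $s$ lies on the grid. The function $q$ is the same in all three states, so $\cH$ is unchanged. The term $\cD$ increases by $\Ent\chi_0+\Ent\chi_1\ge\xi\Ent\phi$. In $\sum_i\chi_i\Gamma(\log F+\log\chi_i)$ the cross terms cancel, because $\nabla\chi_0+\nabla\chi_1=0$. So $\cJ$ increases by
\[
s(1+s)\,\E\sum_i\frac{|\nabla\chi_i|^2}{\chi_i}
=s(1+s)\,\E\frac{\xi|\nabla\phi|^2}{\phi(1-\xi\phi)}
\le\frac{\xi\, s(1+s)}{1-\xi}\,\E\frac{|\nabla\phi|^2}{\phi}.
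\]
Altogether $-\epsilon\le\mu\xi\big(\frac\gamma2s(1+s)\E\frac{|\nabla\phi|^2}{\phi}-\Ent\phi\big)$.
\end{proof}

From now on $A$ and $B$ are sets with $\alpha=Q(\bar x\in A)\ge\theta$ and $\beta=Q(y\in B)\ge\theta$. We write $M_L(A\times B)$ for the probability under $M_L$ that $\bar x\in A$ and $y\in B$.

\begin{lemma}\label{pin}
If $A\times B$ misses $G$, then $\liminf_LM_L(A\times B)\le\mu C_1\min\{h(\alpha),h(\beta)\}+\epsilon$.
\end{lemma}
\begin{proof}
Here $\alpha+\beta\le1$. Keep $F$, and split $E$ according to whether $\bar x\in A$. Since $A\times B$ misses $G$, this split is described by $\chi_1=\one_A(\bar x)\one_{B^c}(y)$ and $\chi_0=\one_{A^c}(\bar x)$. Their sum is $1-\one_{A\times B}$. By \eqref{split}, $\cN_L$ drops on average by at least $M_L(A\times B)$.

On average $\cJ$ is unchanged, $\cD$ does not decrease (by convexity), and $\cD+\cH=D(Q\|P)$ increases by exactly $h(\alpha)$. So $\Phi$ increases by at most $C_1h(\alpha)$. This proves the bound with $h(\alpha)$. Splitting according to whether $y\in B$ proves it with $h(\beta)$.
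\end{proof}

It remains to bound $M_L(A\times B)$ from below. Let $L$ be large enough that the grid contains all the times in $F$. Let $t_0<\dots<t_N$ be the grid and $\tau$ its step. Put $\eta=\theta^{2/p}/4$, and define functions with values in $[\eta,2]$ by
\[
f_N(u)=\eta+Q(y\in B\mid z_{s_2}=u),\qquad f_j(u)=\E_Q[f_{j+1}(z_{t_{j+1}})\mid z_{t_j}=u].
\]
By the definition of $M_L$,
\begin{equation}\label{endpoint}
\E_Q[\one_A(\bar x)f_0(z_{s_1})]=M_L(A\times B)+\eta\alpha .
\end{equation}
In the next two lemmas, the constants in $O(\cdot)$ may depend on everything fixed so far, including $d$, $B$ and the state. They do not depend on $L$, $j$ or $u$.

\begin{lemma}\label{smooth}
Each $f_j$ lies in $\cC$ and has $|\nabla f_j|=O(1)$. Given $z_{t_j}=u$, the increment $X=f_{j+1}(z_{t_{j+1}})-f_j(u)$ satisfies
\[
\E X=0,\qquad \E|X|^3=O(\tau^{3/2}),\qquad \E X^2\ge\tau|\nabla f_j(u)|^2-O(\tau^{3/2}).
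\]
\end{lemma}
\begin{proof}
Let $s=t_j$. Under $P$, given $(\bar x,y)$, the path is a Brownian motion with drift $y$ started from $z_{s_0}$. So the density of $(z_s,z_{s+\tau})$ under $Q$ at $(u,u')$ is
\[
\exp\Big(-\frac{|u|^2}{2(s-s_0)}-\frac{|u'-u|^2}{2\tau}\Big)\,e^{V(u,u')},
\]
where $e^{V}$ is the integral, against a finite positive measure on $E$, of
\[
\exp\Big(\frac{\langle u,z_{s_0}\rangle}{s-s_0}+\langle u',y\rangle\Big)\;\E_P[F\mid\bar x,y,z_s=u,z_{s+\tau}=u'].
\]
Under this conditioning, each $z_{v_i}$ is an affine function of $(u,u')$ with coefficients in $[0,1]$, plus noise whose law does not depend on $(u,u')$. Also $E$ is bounded and $s-s_0\ge s_1-s_0$. Hence the first two derivatives of the integrand are bounded by a constant times the integrand. It follows that the first two derivatives of $V$ are $O(1)$.

The same computation for the single time $s_2$, applied to $E$ and to $E\cap\{y\in B\}$, shows that the logarithm of $Q(y\in B\mid z_{s_2}=u)$ has bounded first and second derivatives. So $f_N\in\cC$. This function does not depend on $L$.

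Given $z_s=u$, write $z_{s+\tau}=u+\sqrt\tau g$. The law $\nu_u$ of $g$ has density proportional to $e^{\Delta}$ with respect to the standard Gaussian law $\nu$, where $\Delta=V(u,u+\sqrt\tau g)-V(u,u)$. Both $\Delta$ and $\nabla_u\Delta$ are $O(\sqrt\tau|g|)$. Consequently
\begin{equation}\label{close}
\E_{\nu_u}\psi=\E_\nu\psi+O(\sqrt\tau)\qquad\text{whenever }|\psi(g)|\le(1+|g|)^3 .
\end{equation}
Differentiating under the integral shows inductively that $f_j\in\cC$ and that
\[
\nabla f_j(u)=\E_{\nu_u}\nabla f_{j+1}(u+\sqrt\tau g)+\operatorname{Cov}_{\nu_u}\big(f_{j+1}(u+\sqrt\tau g),\nabla_u\Delta\big).
\]
The covariance is $O(\tau)\sup|\nabla f_{j+1}|$. So $\sup|\nabla f_j|$ grows by a factor $1+O(\tau)$ per step, and it stays $O(1)$ over all $N=O(1/\tau)$ steps. Therefore $X=O(\sqrt\tau(1+|g|))$, which gives the third moment bound. By \eqref{close} we also have $\nabla f_j(u)=\E_\nu\nabla f_{j+1}(u+\sqrt\tau g)+O(\sqrt\tau)$.

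Finally, Bessel's inequality and Gaussian integration by parts give
\[
\E_\nu X^2\ge|\E_\nu\, gX|^2=\tau\,|\E_\nu\nabla f_{j+1}(u+\sqrt\tau g)|^2=\tau|\nabla f_j(u)|^2+O(\tau^{3/2}).
\]
By \eqref{close}, replacing $\nu$ by $\nu_u$ on the left costs $O(\tau^{3/2})$.
\end{proof}

The last lemma is Gross's argument of differentiating a norm along a flow, run with exponents below one (see \cite{MOS13}).

\begin{lemma}\label{reverse}
If $\epsilon/\mu$ is small enough in terms of $\rho,\kappa,\theta$ alone, then $\liminf_LM_L(A\times B)\ge\frac12(\alpha\beta)^{1/p}$.
\end{lemma}
\begin{proof}
Define $r(s)$ by
\[
1-r(s)=\frac1{1-p}\Big(\frac{s_1(1+s)}{(1+s_1)s}\Big)^{1/\gamma},\qquad\text{so that}\qquad r'(s)=\frac{1-r(s)}{\gamma s(1+s)} .
\]
The numbers $r_j=r(t_j)$ increase from $r_0=-p/(1-p)$ to $r_N=p$. For $r\in[r_0,p]$ put
\[
\Lambda_j(r)=\frac1r\log\E f_j^r,\qquad \cE_j(r)=\frac{\E f_j^{r-2}|\nabla f_j|^2}{\E f_j^r}.
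\]
Here $f_j$ is evaluated at $z_{t_j}$ under $Q$, and $\Lambda_j(0)$ is defined by continuity.

First we change $j$. Taylor's formula and Lemma~\ref{smooth} give
\[
\E f_{j+1}^r-\E f_j^r=\tfrac{r(r-1)}2\,\E f_j^{r-2}X^2+O(|r|\tau^{3/2}).
\]
Since $r<1$, it follows that, uniformly in $r$,
\begin{equation}\label{stepj}
\Lambda_{j+1}(r)-\Lambda_j(r)\le-\tfrac{1-r}2\,\tau\,\cE_j(r)+O(\tau^{3/2}).
\end{equation}

Next we change $r$. We have $\Lambda_j'(r)=\Ent(f_j^r)/(r^2\E f_j^r)$. This is at most $\log^2(2/\eta)$, because the second derivative of $r\mapsto\log\E f_j^r$ is a variance of $\log f_j$. Combining this bound with Lemma~\ref{lsi} for $\phi=f_j^r$ gives
\begin{equation}\label{stepr}
\Lambda_j'(r)\le\frac\gamma2\,t_j(1+t_j)\,\cE_j(r)+C_2\min\Big\{1,\frac{\epsilon}{\mu r^2}\Big\}.
\end{equation}
The constant $C_2$ depends only on $\eta,p,\xi$, and not on the state.

Integrate \eqref{stepr} over $[r_j,r_{j+1}]$ and add \eqref{stepj} at $r=r_{j+1}$. On this interval $\cE_j$ is $O(1)$ and varies by $O(\tau)$. By the formula for $r'(s)$, the two terms containing $\cE_j$ cancel up to $O(\tau^2)$. Summing over $j$ yields
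\[
\Lambda_N(p)\le\Lambda_0(r_0)+4C_2\sqrt{\epsilon/\mu}+O(\sqrt\tau).
\]

Since $f_N^p\ge Q(y\in B\mid z_{s_2})$, we have $e^{\Lambda_N(p)}\ge\beta^{1/p}$. H\"older's inequality gives $\alpha\le(\E\one_Af_0)^p(\E f_0^{r_0})^{1-p}$, that is, $\E\one_Af_0\ge\alpha^{1/p}e^{\Lambda_0(r_0)}$. If $4C_2\sqrt{\epsilon/\mu}\le\log\frac43$, then \eqref{endpoint} gives
\[
\liminf_LM_L(A\times B)\ge\tfrac34(\alpha\beta)^{1/p}-\eta\ge\tfrac12(\alpha\beta)^{1/p}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By \eqref{pchoice} there is $C_3=C_3(\rho,\kappa)\ge1$ with $h(v)\le C_3v^{2/p-\kappa}$ for all $v\in(0,1)$. Take $\mu=\theta^\kappa/(8C_1C_3)$. Take $\epsilon\le\theta^{2/p}/8$ small enough for Lemma~\ref{reverse}. We show that the law of $(\bar x,y)$ under $Q$ has both properties.

The state with $F=1$ and a bounded $E\subseteq G$ of measure at least $e^{-k-1}$ has potential at most $(1+C_1)(k+1)$. So Lemma~\ref{coercive} gives
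\[
D(Q\|P)\le\frac{3}{\xi\mu}\big((1+C_1)(k+1)+1\big)\le Ck\theta^{-\kappa}.
\]
Passing to a marginal does not increase relative entropy, so the first property holds.

Now suppose that $A\times B$ misses $G$ and that $v=\min\{\alpha,\beta\}\ge\theta$. Lemmas~\ref{pin} and~\ref{reverse} give
\[
\tfrac12v^{2/p}\le\mu C_1h(v)+\epsilon\le\mu C_1C_3\theta^{-\kappa}v^{2/p}+\epsilon\le\tfrac14v^{2/p},
\]
a contradiction.
\end{proof}

\section{Approximate Similarity Search}\label{app}

\subsection{A Lower Bound for the $(1,c)$-NN Problem}

\begin{theorem}\label{lower}
Let $c>1$ and $\kappa>2c^2-1$. There are constants $C,\varepsilon_0>0$ such that the following holds for all large $n$ and all $d\ge C\log n$. Every TCAM data structure for the $(1,c)$-NN problem in $\R^d$ with success probability $\delta$ satisfies
\[
t\,\log\frac{tS\ell}{\delta n}\;\ge\;\varepsilon_0\log n\cdot\Big(\frac{\log n}{w}\Big)^{\kappa}.
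\]
\end{theorem}

We spell out three cases before giving the proof.

\begin{corollary}\label{cases}
In the setting of Theorem~\ref{lower}, let $\delta=2/3$ and $\ell\le\polylog n$, and let $\lambda\ge1$ be a constant.
\begin{enumerate}
\item {\bf Near-linear size.} If $S\le n\polylog n$ and $t\le(\log n)^{o(1)}$, then $w\ge(\log n)^{1+1/\kappa-o(1)}$.
\item {\bf Logarithmic width.} Let $w=\lambda\log n$. If $t$ is constant, then $S\ge n^{1+\Omega(\lambda^{-\kappa}/t)}$. If $S\le n\polylog n$, then $t=\Omega(\lambda^{-\kappa}\log n/\log\log n)$.
\item {\bf Many non-adaptive lookups.} Let $w=\lambda\log n$. Suppose that the keys depend only on the query and the advice, that each payload is a list of at most $\ell$ indices, and that the output is taken from one of the lists returned. Then $tS\ge n^{1+\Omega(\lambda^{-\kappa})}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first two parts follow by substitution. For the third, make just one of the $t$ lookups, chosen at random, and output a random index from its payload. This succeeds with probability at least $\delta/(t\ell)$. Apply the theorem to this one-lookup structure.
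\end{proof}

The second part says that, for fixed $c$ and $\lambda$, the cell probe bound of \cite{PTW08} holds for TCAMs up to a constant in the exponent. The third part covers multi-probe versions of TLSH and shows that they need polynomially many lookups at near-linear size. All three parts hold already in dimension $O(\log n)$.

The proof needs two consequences of Theorem~\ref{main}. In both, $0<\sigma<(1-\rho)/2$, $1\le k\le m$, and $b(y)\subseteq[m]$ is an arbitrary function of $y$. We write $K=C_4k^\sigma m^{1-\sigma}$ for a suitable constant $C_4=C_4(\rho,\sigma)$.

\begin{lemma}\label{rect}
Let $a(\bar x)\subseteq[m]$ be an arbitrary function of $\bar x$. Suppose that $a(\bar x)\cap b(y)=\emptyset$ on a set $G$ with $P_\rho(G)\ge e^{-k}$. Then a single set $U\subseteq[m]$ separates $(a(\bar x),b(y))$ on a subset of $G$ of measure at least $e^{-K}$.
\end{lemma}
\begin{proof}
Fix $\sigma<\sigma'<(1-\rho)/2$. Apply Theorem~\ref{main} with exponent $1/\sigma'-1$ and $\theta=\frac12(k/m)^{\sigma'}$. It gives $Q$ with $D(Q\|P_\rho)=O(m\theta)$.

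Let $U_0=\{i:Q(i\in b)<\theta\}$. For each $i$, the rectangle $\{i\in a\}\times\{i\in b\}$ misses $G$. Hence $Q(i\in a)<\theta$ for every $i\notin U_0$. On $G$, the random set $\mathbf U=(U_0\setminus b)\cup a$ separates $(a,b)$. It differs from $U_0$ in any given element with probability less than $\theta$. So its entropy under $Q$ is at most $mh(\theta)$.

Let $G_U$ be the part of $G$ on which $\mathbf U=U$. By the data processing inequality,
\[
\sum_UQ(G_U)\log\frac1{P_\rho(G_U)}\le D(Q\|P_\rho)+mh(\theta)\le K .
\]
So some $G_U$ has measure at least $e^{-K}$.
\end{proof}

The word stored for a point may depend on the whole data set. We therefore need one list of separators that works for all words at once.

\begin{lemma}\label{list}
There is a family $\cU$ of at most $2me^K$ subsets of $[m]$ such that the function
\[
\esc(x)=\max_{a\subseteq[m]}N_x\big\{y:\ a\cap b(y)=\emptyset\text{ and no member of $\cU$ separates }(a,b(y))\big\}
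\]
satisfies $\E\esc(x)\le2e^{-k}$ for a standard Gaussian $x$.
\end{lemma}
\begin{proof}
Consider a zero-sum game. The first player picks a family of at most $e^K$ sets, for which there are finitely many choices. The second player picks a map $x\mapsto a(x)$. The payoff is the probability that $a(x)$ and $b(y)$ are disjoint but not separated by the family.

A finitely supported mixed strategy of the second player is a map $a(\bar x)$. Against it, apply Lemma~\ref{rect} repeatedly to the set of disjoint pairs not yet separated, for as long as that set has measure at least $e^{-k}$. Each step removes measure at least $e^{-K}$, so there are at most $e^K$ steps. By the minimax theorem, there is a random family whose expected payoff is at most $e^{-k}$ against every map.

Call a pair of disjoint subsets of $[m]$ \emph{easy} if the random family separates it with probability at least $\frac12$. For every map $a$, the pair $(a(x),b(y))$ is disjoint but not easy with probability at most $2e^{-k}$. Since $3^m2^{-2m}<1$, some union $\cU$ of $2m$ samples of the random family separates all easy pairs. To finish, take $a(x)$ to be the first maximizer in the definition of $\esc(x)$.
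\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Choose $\rho>1-1/c^2$ with $\frac{1+\rho}{1-\rho}<\kappa$. Then $\sigma=1/(\kappa+1)$ is less than $(1-\rho)/2$. Put
\[
R=\frac{tS\ell}{\delta n},\qquad \zeta=R^{-7t},\qquad k=\log\frac2{\zeta^2}\le15\,t\log R,\qquad m=2w .
\]
Note that $R\ge t\ell/\delta\ge m\ge\log n$. Suppose that the theorem fails. Then
\[
R^t\le n^{\varepsilon_0}\qquad\text{and}\qquad k^\sigma m^{1-\sigma}\le2(15\varepsilon_0)^\sigma\log n .
\]
If $\varepsilon_0$ is small enough, then $k\le m$, and Lemma~\ref{list} assigns to every key map $b$ a family of at most $\sqrt n$ sets with $\E\esc\le\zeta^2$. We fix one such family for each map.

\medskip\noindent{\bf The input.}
Let $x_1,\dots,x_n$ be independent standard Gaussian vectors, let $J$ be a uniform index, and let $y\sim N_{x_J}$. Then $|y-x_J|^2$ is distributed as $2(1-\rho)\chi^2_d$, and $|y-x_j|^2$ as $2\chi^2_d$ for $j\ne J$. We have $c^2(1-\rho)<1$ and $d\ge C\log n$. So after a fixed rescaling, the $\chi^2$ tail bound shows that with probability at least $1-1/n$ the point $x_J$ is within distance $1$ of $y$ and all other points are farther than $c$. Fix the random string so that the structure outputs $J$ with probability at least $\delta(1-1/n)$.

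\medskip\noindent{\bf A small part of the memory serves few points.}
A \emph{sketch} consists of an advice string and $t$ lists $T_1,\dots,T_t$, each of at most $2S/R^2+\sqrt n$ records. There are at most $e^{K'}$ sketches, where
\[
K'=\sqrt n+t\ell\,(2S/R^2+\sqrt n)=o(\delta n).
\]
A sketch defines a simulation of the query algorithm, in which lookup $r$ is answered by the matching record of lowest address in $T_r$. If there is none, or if the answers are inconsistent, the simulation continues in some fixed way. The simulated key in round $r$ is a function of $y$ that is determined by the advice and $T_1,\dots,T_{r-1}$. Let $\cU_r$ and $\esc_r$ be the family and the function assigned to this key map. Let $O_j$ be the set of queries on which the simulation outputs $j$.

Call $j$ \emph{exceptional} for the sketch if $\esc_r(x_j)>\zeta$ for some $r$, or if $N_{x_j}(O_j)>\zeta$. For a fixed sketch, these events are independent over $j$. The sets $O_j$ are disjoint, and $\E N_{x_j}(O_j)$ is the standard Gaussian measure of $O_j$. By Markov's inequality, the number $Z$ of exceptional indices has mean at most
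\[
nt\zeta+1/\zeta=o(\delta n).
\]
Independence gives $\E e^Z\le e^{2\E Z}$. So $Z\le2\E Z+K'+\log n$ except with probability $e^{-K'}/n$. Thus, with probability at least $1-1/n$, \emph{every} sketch has $o(\delta n)$ exceptional indices.

Since $\delta\ge n^{-\varepsilon_0}$, we can fix a data set with this property on which the structure outputs $J$ with probability at least $\delta/2$. Let $Y_j^0$ be the set of queries on which the true structure outputs $j$. Call $j$ \emph{good} if $N_{x_j}(Y^0_j)\ge\delta/4$. At least $\delta n/4$ indices are good. We reach a contradiction by building a sketch for which every good index is exceptional.

\medskip\noindent{\bf Building the sketch.}
We use the true advice and choose lists of true records one round at a time. Let $Y_j^r$ be the set of queries in $Y_j^0$ whose first $r$ true answers lie in $T_1,\dots,T_r$ respectively. The first match in the whole memory is also the first match in any list that contains it. So on $Y_j^r$ the simulation agrees with the true run for $r$ rounds. We maintain the invariant
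\begin{equation}\label{inv}
N_{x_j}(Y_j^r)\ge v_r:=\frac\delta4(2R^2)^{-r}\quad\text{for every good $j$ with }\esc_1(x_j),\dots,\esc_r(x_j)\le\zeta .
\end{equation}
It holds for $r=0$. Note that $v_r/\zeta\ge R^2\ge\log^2n$ for all $r\le t$.

Suppose that $T_1,\dots,T_{r-1}$ have been chosen. For each $U\in\cU_r$, take the first entry $e$ with $a_e\subseteq U$, and let $H$ be the set of these entries. Then $|H|\le\sqrt n$.

We claim that if $e$ is the first match of a key with set $b$, and some $U\in\cU_r$ separates $(a_e,b)$, then $e\in H$. Indeed, an earlier entry $e'$ with $a_{e'}\subseteq U$ would also be disjoint from $b$, and so would match the key. It follows that for each $e\notin H$, the queries of $Y_j^{r-1}$ answered by $e$ in round $r$ have $N_{x_j}$-measure at most $\esc_r(x_j)$.

Let $T_r$ consist of $H$ together with each other entry independently with probability $R^{-2}$. For an index $j$ as in \eqref{inv}, the quantity $N_{x_j}(Y_j^r)$ is a nonnegative constant plus a sum of independent terms in $[0,\zeta]$. Its mean is at least $R^{-2}v_{r-1}=2v_r$. By Chernoff's bound it falls below $v_r$ with probability at most $e^{-v_r/(4\zeta)}=o(1/n)$. The list is too long with probability at most $\frac12$. So some admissible $T_r$ satisfies \eqref{inv}.

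After $t$ rounds, each good $j$ either has $\esc_r(x_j)>\zeta$ for some $r$, or has $N_{x_j}(O_j)\ge N_{x_j}(Y_j^t)\ge v_t>\zeta$. In both cases it is exceptional.
\end{proof}

\subsection{An Upper Bound for Every Width}

To show that the shape of Theorem~\ref{lower} is right, we combine the hash family of \cite{SGGD10} with the standard device of using wildcards to tolerate a few mismatches. A function of that family with spacing $\Delta$ picks a standard Gaussian vector $g$ and a uniform shift $s\in[0,2\Delta)$. It maps $x$ to $0,*,1,*$ according as $\lfloor(\langle g,x\rangle+s)/\Delta\rfloor$ is $0,1,2,3$ modulo $4$.

\medskip\noindent{\bf Algorithm B} (with parameters $\Delta$ and $r$)
\begin{itemize}
\item {\bf Preprocessing.} Hash each point with the same $w$ independent functions. For each point, store all $\binom wr$ words obtained by overwriting $r$ positions with $*$, with the index of the point as payload.
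\item {\bf Query.} Hash the query, make one lookup, and output the payload.
\end{itemize}

\begin{theorem}\label{upper}
Let $c>1$ and $0<\kappa<c^2-1$. There is a constant $C$ such that for all $n\ge3$, all $d$ and all $w\ge C\log n$, Algorithm B with suitable parameters solves the $(1,c)$-NN problem with success probability $2/3$ and
\[
\log\frac Sn\le C\log n\cdot\Big(\frac{\log n}w\Big)^\kappa+1 .
\]
\end{theorem}
\begin{proof}
If the projections of two points differ by $v\ge0$, their symbols conflict with probability
\[
\frac{\max\{0,\ \Delta-\operatorname{dist}(v,2\Delta+4\Delta\mathbb Z)\}}{2\Delta}.
\]
So points at distance at most $1$ conflict with probability at most $e^{-\Delta^2/2}$. For distances in $[c,\Delta]$, the range $\Delta+1\le v\le\Delta+2$ alone gives conflict probability at least
\[
q=\frac{1}{4\Delta^2}\,e^{-(\Delta+2)^2/(2c^2)} .
\]
For distances above $\Delta$ the conflict probability is at least an absolute constant, which exceeds $q$ when $\Delta$ is large.

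Fix $\kappa<\kappa'<c^2-1$, and choose $\Delta$ so that $q=32\log n/w$. If $C$ is large then so is $\Delta$, and $e^{-\Delta^2/2}\le q^{1+\kappa'}\le q/8$. Let $r=\lfloor4wq^{1+\kappa'}\rfloor$.

A key matches some entry of a point exactly when their hashes have at most $r$ conflicts. By Markov's inequality, a near point fails to match with probability at most $\frac14$. Since $r\le wq/2$, Chernoff's bound shows that a far point matches with probability at most $e^{-wq/8}=n^{-4}$. Finally,
\[
\log\binom wr=O\big(wq^{1+\kappa'}\log(1/q)\big)=O(q^\kappa\log n).\qedhere
\]
\end{proof}

Theorems~\ref{lower} and~\ref{upper} together give an exact threshold.

\begin{corollary}
Fix $c>1$, and let $d\ge C(c)\log n$ and $w\le n^{o(1)}$. The $(1,c)$-NN problem has a TCAM data structure of width $w$ with $n^{1+o(1)}$ entries, records of $n^{o(1)}$ bits, $O(1)$ lookups and success probability $2/3$ if and only if $w/\log n\to\infty$.
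\end{corollary}

\section{Tightness and Limitations}\label{limits}

The exponents in our two main tools cannot be improved.

\begin{proposition}\label{sharp}
Lemma~\ref{rect} is false for $\sigma>\frac{1-\rho}2$, and Theorem~\ref{main} is false for $0<\kappa<\frac{1+\rho}{1-\rho}$.
\end{proposition}
\begin{proof}
Let $d=m$ and $T=\sqrt{(1-\rho)\log 2m}$. Let $a(x)$ be the set of coordinates of $x$ above $T$, and $b(y)$ the set of coordinates of $y$ below $-T$. A coordinate lies in both sets only if $x-y$ exceeds $2T$ there. This has probability at most $e^{-T^2/(1-\rho)}=1/(2m)$. So the sets are disjoint with probability at least $\frac12$, and we may take $k=1$.

A standard Gaussian exceeds $T$ with probability $\theta=m^{-(1-\rho)/2-o(1)}$. Any fixed $U$ imposes one condition per coordinate, so it separates the pair with probability
\[
(1-\theta)^m=\exp\big(-m^{1-(1-\rho)/2-o(1)}\big).
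\]
This proves the first claim. The second follows, because Theorem~\ref{main} with exponent $\kappa$ implies Lemma~\ref{rect} for every $\sigma<1/(\kappa+1)$.
\end{proof}

Thus a better lower bound on this input distribution cannot come from a better bound on separators. The gap between $2c^2-1$ and $c^2-1$ is about a factor of two for large $c$, but it is unbounded as $c\to1$. There our width bound tends to $\log^2n$, while the exponent of TLSH grows without limit. The next observation shows what closing the gap in that range would involve.

An Arthur--Merlin protocol of cost $A$ for a Boolean function of two arguments is a random union of at most $2^A$ rectangles that agrees with the function on each input with probability at least $2/3$.

\begin{proposition}
Let $0<\varepsilon\le1$. There is $N=O(\varepsilon^{-2})$ with the following property. Suppose that for every threshold, deciding whether the Hamming distance of two $N$-bit strings exceeds that threshold has an Arthur--Merlin protocol of cost $A\ge1$. Then the $(1,1+\varepsilon)$-NN problem can be solved with $n+1$ entries, one lookup and width $(\log n)^{O(A)}$.
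\end{proposition}
\begin{proof}
Hash $x$ to the sign of $\cos(\langle g,x\rangle+s)$, where $g$ is standard Gaussian and $s$ is uniform in $[0,2\pi)$. Points at distance $r$ receive different bits with probability $\frac12-\frac4{\pi^2}\sum_{j\text{ odd}}j^{-2}e^{-j^2r^2/2}$. This increases with $r$, and it grows by $\Omega(\varepsilon)$ between $r=1$ and $r=1+\varepsilon$. So a threshold on $N$ independent bits tells far pairs from near pairs with error $\frac1{10}$.

Compose this test with the protocol, and take the majority of $O(\log\log n)$ independent runs. The result is a union of $(\log n)^{O(A)}$ rectangles with error at most $\log^{-2}n$. The union of $\lceil\log n\rceil$ independent copies contains a near pair with probability $o(1)$ and misses a far pair with probability $o(1/n)$. Give each rectangle one position. A point writes $0$ there if it lies in the first side, a query writes $1$ if it lies in the second side, and all others write $*$.
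\end{proof}

So a proof that the exponent of TLSH is optimal for all $c>1$ would give an Arthur--Merlin lower bound of $\Omega(\sqrt N)$ for an explicit function. Lower bounds in that model have proved notoriously difficult \cite{BFS86,GPW16}.

\section{Related work}\label{related}

The closest earlier work is that of Shinde et al.\ \cite{SGGD10}, who introduced TLSH, proved the width bound in Table~\ref{tab}, and pointed out that it evades the cell probe bound. Other algorithmic uses of TCAMs include subset queries \cite{GG10} and similarity search through range encodings \cite{BHHH15}. Lower bounds for partial match, such as \cite{JKKR04}, measure the cost of simulating a TCAM in ordinary memory. They do not limit an algorithm that is given a TCAM.

Lower bounds for locality sensitive hashing were proved in \cite{MNP06,OWZ14}. Cell probe bounds for randomized approximate near neighbor search were proved in \cite{AIP06,PTW08,PTW10,ALRW17}. In the proof of Theorem~\ref{lower}, the sampling of entries and the union bound over sketches follow Panigrahy, Talwar and Wieder \cite{PTW08,PTW10}. Their argument shows that a fixed partition of the queries into cells shatters the neighborhood of a random point. In a TCAM the partition depends on the entire contents of the memory, and Lemma~\ref{list} takes the place of that step.

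Lemma~\ref{rect} concerns large rectangles for set disjointness. For independent inputs, square-root bounds go back to Babai, Frankl and Simon \cite{BFS86}; see Hunter, Milojevi\'c, Sudakov and Tomon \cite{HMST26} for a recent rectangle lemma. Our exponent tends to $\frac12$ as $\rho\to0$. Bottesch, Gavinsky and Klauck \cite{BGK15} showed that disjointness has communication complexity $\Theta(\sqrt{m(I+1)})$ under the hardest distribution with mutual information $I$. In our setting the two sets may share $\Omega(m)$ bits of information, so that bound gives nothing.

Reverse hypercontractivity is due to Borell \cite{Bor82}. Its two-set form appears in \cite{MORSS06}, and its derivation from logarithmic Sobolev inequalities is treated in \cite{MOS13}. The process $sy+W_s$ is the one behind Eldan's stochastic localization \cite{Eld13}, and $M_L$ is a discrete analogue of Gy\"ongy's Markov projection \cite{Gyo86}. Eldan \cite{Eld18} and Austin \cite{Aus18} decompose measures into well-behaved pieces at small entropy cost. Minimizing a penalized entropy functional and testing the minimizer against conditionings is the strategy of Gowers, Green, Manners and Tao \cite{GGMT25}. We are not aware of an earlier form of Theorem~\ref{main}.

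\section{Conclusion}\label{concl}

We have shown that a TCAM answers Euclidean near neighbor queries with $n^{1+o(1)}$ entries and a constant number of lookups exactly when its width is superlogarithmic. With $n\polylog n$ entries and $c\ge\sqrt2$, the best possible width is $(\log n)^{1+\Theta(1/c^2)}$. So TLSH has the right form of dependence on $n$ and $c$ among all data structures for this hardware. The results are asymptotic, and we make no claim about the fixed widths of present devices. The exact exponent, between $1+1/(2c^2-1)$ and $1+1/(c^2-1)$, remains open.

\end{document}
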